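# The Optimal Rate of Bilevel Optimization with Differentially Private Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that under differential privacy (DP), bilevel optimization is polynomially harder than single-level optimization for algorithms that make polynomially many queries and keep their upper-level iterates private. In the standard nonconvex–strongly-convex setting, the smallest hypergradient norm that such an algorithm can guarantee is

$$\widetilde\Theta\Big(\min\Big\{\Big(\frac{\sqrt{d_x+d_y}}{\epsilon n}\Big)^{2/3},\ \Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{4/7}\Big\}\Big),$$

where $n$ is the dataset size and $d_x,d_y$ are the upper- and lower-level dimensions. The lower bound allows derivatives of any order and unlimited computation, and it holds once $d_x$ and $\epsilon n$ are polylogarithmically large. A first-order algorithm attains it. In particular, no variance-reduced method in this class achieves the single-level rate $(\sqrt{d_x}/\epsilon n)^{2/3}$.

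## 1 Introduction

Bilevel optimization (BO) models tasks such as hyperparameter tuning and data reweighting, in which a decision is evaluated at the solution of a second optimization problem. Given a dataset $S=(\xi_1,\dots,\xi_n)$, the problem is

$$\min_{x\in\mathbb R^{d_x}}F_S(x):=f_S(x,y_S^*(x)),\qquad y_S^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g_S(x,y),\tag{BO}$$

where $f_S=\frac1n\sum_i f(\cdot,\cdot;\xi_i)$ and $g_S=\frac1n\sum_i g(\cdot,\cdot;\xi_i)$. The lower level is strongly convex, but $F_S$ need not be convex, so the goal is to make the hypergradient $\nabla F_S$ small.

Kornowski (2024) gave the first algorithms for this problem under central DP. They use only gradients and reach hypergradient norm

$$\widetilde O\big((\sqrt{d_x}/\epsilon n)^{1/2}+(\sqrt{d_y}/\epsilon n)^{1/3}\big).$$

Lowy and Liu (2025) removed the second term using Hessians. For single-level problems, variance reduction gives the better rate $(\sqrt{d_x}/\epsilon n)^{2/3}$ (Tran and Cutkosky, 2022; Arora et al., 2023).

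Both papers on DP BO ask whether this improvement carries over. The only published lower bound we know of is $\Omega(\sqrt{d_x}/\epsilon n)$. It comes from convex single-level problems, so it does not show whether the nested structure affects the rate at all.

### 1.1 Our contributions

We determine the rate for algorithms with *private iterates*, meaning that the sequence of upper-level points at which they query the losses is DP. Their lower-level computations need not be private. All the gradient methods cited above have this property, since their privacy proofs cover the whole trajectory. Define

$$\alpha^\star:=\min\Big\{\Big(\frac{\sqrt{d_x+d_y}}{\epsilon n}\Big)^{2/3},\ \Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{4/7}\Big\}.$$

- **Lower bound (Theorem 4.1).** Our main result is that every polynomial-query algorithm with private iterates has error $\widetilde\Omega(\min\{1,\alpha^\star\})$. This separates bilevel from single-level optimization whenever $d_y\gg d_x$. In the separating instance, the upper-level loss does not depend on the data.
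- **Tightness (Theorem 5.1).** A first-order algorithm with private iterates has error $\widetilde O(\alpha^\star)$. Hessians therefore do not improve the rate in this class.
- **Smoothness of the average only (Theorem 4.2).** Kornowski (2024) assumes that $f_S$ is smooth, rather than each summand. Under that assumption, the term $(\sqrt{d_x}/\epsilon n)^{1/2}$ cannot be improved in this class.

The lower-level dimension thus has a real cost, which stops growing at $\bar d:=d_x(\epsilon n/\sqrt{d_x})^{2/7}$:

| Regime | Optimal rate |
|---|---|
| $d_y\le d_x$ | $(\sqrt{d_x}/\epsilon n)^{2/3}$ |
| $d_x\le d_y\le\bar d$ | $(\sqrt{d_y}/\epsilon n)^{2/3}$ |
| $d_y\ge\bar d$ | $(\sqrt{d_x}/\epsilon n)^{4/7}$ |

Our lower bounds do not cover algorithms that follow a non-private trajectory and privatize only their output. We return to this in Section 7.

### 1.2 Related work

With exponentially many queries, the exponential mechanism gives better rates in low dimension, for both single-level (Lowy et al., 2024) and bilevel problems (Lowy and Liu, 2025). Xu et al. (2026) obtain the exponent $2/3$ for private minimax problems. Menart and Nikolov (2025) prove query lower bounds for convex optimization in a related model, in which the oracle itself is private.

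Our lower bound uses the fingerprinting codes of Tardos (2008), as introduced to DP by Bun et al. (2014), and pads them with constant columns as in Peter et al. (2024). Hiding from the algorithm the information that would expose it is in the spirit of Hardt and Ullman (2014). Hidden random directions and soft projections come from Carmon et al. (2020). Our recursive reuse of coordinates resembles the incremental proofs behind the hardness of local search (Bitansky and Gerichter, 2020). Non-private lower bounds in fixed dimension were obtained by Ou (2027).

Our algorithm builds on objective perturbation (Chaudhuri et al., 2011), temporally correlated noise (Tran and Cutkosky, 2022) and shifting a hidden state (Feldman et al., 2018). It solves the lower level non-privately, as Lowy and Liu (2025) do.

## 2 Preliminaries

**Notation and terminology.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The constants $C,c>0$ may change between lines. They are absolute in the lower bound, and depend on the parameters $\ell,\mu,\Delta$ below in the upper bound. Tildes hide polylogarithmic factors.

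**Differential privacy.** A random variable $\mathcal A(S)$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record. Throughout, $0<\epsilon\le1$.

### 2.1 Setting

**Assumption 2.1.** For every record $\xi$:

1. $f(\cdot,\cdot;\xi)$ is twice differentiable, $\ell$-Lipschitz and $\ell$-smooth.
2. $g(\cdot,\cdot;\xi)$ is $\ell$-smooth, has an $\ell$-Lipschitz Hessian, and is $\mu$-strongly convex in $y$.
3. $\|\nabla_yg(x,0;\xi)\|\le\ell$ for all $x$.

Up to constants and a translation of $y$, these are the assumptions of Kornowski (2024), imposed on each record as in Lowy and Liu (2025). Accuracy is required on datasets with $F_S(0)-\inf F_S\le\Delta$.

**Definition 2.2.** A *$Q$-query algorithm* accesses the losses and the data through at most $Q$ adaptive queries $(x,y,i)$ with $i\in[n]$. Each query returns the values and all derivatives of $f(\cdot,\cdot;\xi_i)$ and $g(\cdot,\cdot;\xi_i)$ at $(x,y)$. The algorithm has *$(\epsilon,\delta)$-private iterates* if, for all admissible losses, the sequence of queried $x$'s together with the output $x_{\rm out}$ is $(\epsilon,\delta)$-DP.

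## 3 Warm up: Hypergradient differences are not stable

Single-level variance reduction rests on the fact that $\nabla F_S(x)-\nabla F_S(x')$ has sensitivity $O(\|x-x'\|/n)$. This fails in BO.

**Example 3.1.** Let $1/n\ll s\le 1$ and $\xi\in[0,1]$, and set

$$f(x,y)=s^2\sin(x/s)\sin(y/s),\qquad g(x,y;\xi)=\tfrac12(y-\xi)^2.$$

Assumption 2.1 holds with absolute constants, and $F_S'(x)=s\cos(x/s)\sin(\bar\xi/s)$, where $\bar\xi$ is the sample mean. Changing $\bar\xi$ from $0$ to $1/n$ changes $F_S'(0)-F_S'(\pi s)$ by about $2/n$, although the two points are only $\pi s$ apart.

Here the remedy is to release $\bar\xi$ privately, but the cost of that remedy grows with $d_y$. Our results determine how much of this cost can be avoided.

## 4 Lower bound for DP bilevel ERM

**Theorem 4.1.** There is an absolute constant $C$ for which the following holds. Let $\iota=\log(nd_xQ)$, and suppose that $\delta\le1/(100n)$ and $\min\{d_x,\epsilon n\}\ge(C\iota)^C$. For every $Q$-query algorithm with $(\epsilon,\delta)$-private iterates, there are losses and a dataset with $\ell=2$, $\mu=1/2$ and $\Delta=1$ such that, with probability at least $1/3$,

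$$\|\nabla F_S(x_{\rm out})\|\ \ge\ \min\{1,\alpha^\star\}/(C\iota)^C.$$

**Theorem 4.2.** Suppose that Assumption 2.1(1) requires smoothness only of the average $f_S$. Then Theorem 4.1 holds with $(\sqrt{d_x}/\epsilon n)^{1/2}$ in place of $\alpha^\star$.

### 4.1 Analysis overview

We ignore logarithms. Let $s$ be the target accuracy, and let an $s$ fraction of the records be informative. We force the algorithm through $s^{-2}$ steps of length $s$, each of which requires a query correlated with the current hypergradient. Smoothness of $g$ allows the lower-level solution to be renewed every $K=1/s$ steps, which gives $1/s$ *epochs*.

In each epoch, $y_S^*$ encodes $D$ columns of a fingerprinting code, each as a displacement of size $s/\sqrt D$. We make $f$ locally constant in a column whenever all users agree on it. The algorithm then cannot learn how that column affects the hypergradient, so it cannot cancel the effect.

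This flatness limits the effect on $f$ to the square of the displacement. A column therefore changes the hypergradient by a relative amount $\sqrt{d_x}/D$, in a hidden random direction. The algorithm's own error has relative size $1/\sqrt{d_x}$ in that direction. By averaging over $K$ queries, an observer reads all unanimous columns, provided that $D\lesssim\min\{d_x\sqrt K,d_y\}$.

In total the observer reads $D/s$ columns. Fingerprinting then forces $s\epsilon n\gtrsim\sqrt{D/s}$, which gives $s\gtrsim\alpha^\star$ when $d_y\ge d_x$.

## 5 A matching first-order algorithm

We perturb both levels linearly. For $u=(z,z')\in\mathbb R^{d_y}\times\mathbb R^{d_x}$, let

$$y_S(x,z)=\arg\min_y\{g_S(x,y)-\langle z,y\rangle\},\qquad\Phi_S(x,u)=f_S(x,y_S(x,z))+\langle z',x\rangle,$$

so that $\Phi_S(\cdot,0)=F_S$. Given $\alpha$, let $\sigma=\alpha/\sqrt{d_x}$ and $v\sim\mathcal N(0,\sigma^2I)$, and define

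$$\Psi_S(x,u)=\mathbb E\,\nabla_x\Phi_S(x+v,u),\qquad J_S(x,u)=\partial_u\Psi_S(x,u)=\sigma^{-2}\,\mathbb E\big[v\,\nabla_u\Phi_S(x+v,u)^\top\big].$$

The last equality is Gaussian integration by parts.

**Algorithm 1.** Start from $x_0=0$ and $u_0=0$. For $t=0,\dots,T-1$:

1. Compute estimates $\hat\Psi_t,\hat J_t$ of $\Psi_S,J_S$ at $(x_t,u_t)$, as described in Section 6.4.
2. Set $\tilde g_t=\hat\Psi_t+\nu_t$ with $\nu_t\sim\mathcal N(0,\sigma^2I)$, and $x_{t+1}=x_t-\alpha\tilde g_t/\|\tilde g_t\|$.
3. Set $u_{t+1}=(1-\alpha)u_t+\gamma\zeta_t$, using one of two rules:
   - *isotropic:* draw a fresh $\zeta_t\sim\mathcal N\big(0,\frac{\alpha^2}{d_x+d_y}I\big)$;
   - *feedback:* take $\zeta_t=\hat J_t^\top\nu_t$.

Output the $x_t$ with the smallest $\|\tilde g_t\|$.

**Theorem 5.1.** Let Assumption 2.1 hold and let $0<\delta<1/2$. With suitable parameters, Algorithm 1 has $(\epsilon,\delta)$-private iterates and makes $\mathrm{poly}(n,d_x,\log(1/\delta))$ gradient queries. With probability at least $1-\delta$, it satisfies $\|\nabla F_S(x_{\rm out})\|=\widetilde O(\alpha^\star)$.

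### 5.1 Analysis overview

Changing one record is nearly equivalent to shifting $u$ by a vector of norm $O(1/n)$ that varies slowly with $x$. The isotropic rule hides this shift by adding noise in every direction. The feedback rule adds noise only in directions to which the released gradient is sensitive.

Under feedback, two runs on neighboring datasets that release the same gradients have their hidden states pulled together. The privacy loss of each step is matched by a decrease in the squared distance between the states, so the losses telescope.

## 6 Proofs

### 6.1 The hard instance

Let $P=(C_0\iota)^5$, where $C_0$ is large compared with all other constants. The construction uses integers $m\ge2$, $L\ge k\ge1$, $d$, $d'$ and $D$, with $D$ a multiple of $100$. Writing $K=2^k$, we require

$$P\le d\le D\le\frac{\min\{d\sqrt K,\,d'\}}P,\qquad2^{L-k}D\ge Pm^2,\qquad m,\,2^L,\,D\le n^2d_x.\tag{1}$$

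In particular, $K\ge P^2$ and $L\le3\iota$. Set $r=C_1L^2$ and $\beta=c_1/(r\sqrt\iota)$, with $C_1$ large and $c_1$ small. Then $r^2\iota/P$ is as small as we like.

Every union bound below is over $e^{O(\iota)}$ events. Hence, outside an event of arbitrarily small constant probability, every scalar Gaussian we consider is within $C\sqrt\iota$ standard deviations of its mean.

**Auxiliary functions.** Fix nondecreasing $C^\infty$ functions on $\mathbb R$, each constant on either side of a compact interval, such that:

- $\Gamma=0$ on $(-\infty,0]$ and $\Gamma=1$ on $[1,\infty)$;
- $\Lambda=0$ on $(-\infty,1]$ and $\Lambda'\ge1$ on $[2,5]$;
- $\Pi\ge0$, and $\Pi'\ge1$ on $[-2,5]$;
- $\psi=0$ on $(-\infty,\frac18]$, $\psi(t)=t$ on $[\frac14,1]$, and $\psi\le2$;
- $\operatorname{clip}(t)=t$ on $[-1,1]$, and $|\operatorname{clip}|\le2$.

Let $\rho_1$ be a smooth radial map that is the identity on the unit ball, has norm in $[1,2]$ outside it, and has its first three derivatives bounded by an absolute constant. Put $\rho(v)=r\rho_1(v/r)$. Since $\rho$ is radial, $\rho=\nabla\varrho$ for a function $\varrho\ge0$ with $\varrho(0)=0$.

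**The tree.** Take a complete binary tree of height $L$, with leaves at height $0$. The children of a node $w$ are $w0$ and $w1$. The nodes at height $k$ are the *epochs*.

The variable $x$ consists of $2L+1$ blocks in $\mathbb R^d$. The root has its own block. At each lower height, all left children share one block and all right children share another. For a node $w$ at height $h$ with block $x_{[w]}$, draw $p_w\sim\mathcal N(0,I/d)$ and set

$$v_w=\rho(2^{-h}x_{[w]}),\qquad\tau_w=\langle p_w,v_w\rangle.$$

**The code.** Draw the code of Lemma A.1 for $m$ users. By (1), its columns can be distributed among the epochs with at most $D/100$ in each. Pad every epoch to $D$ columns with all-zero columns.

A *symbol* is a pair (column, bit), so an epoch has $2D$ symbols. Each user *holds* the $D$ symbols given by its row. For each symbol $j$ of an epoch $e$, and each leaf $w$ below $e$, draw independently

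$$b_j\sim\mathcal N(0,I_{d'}/d'),\qquad a_{w,j}\sim\mathcal N(0,\beta^2I_d).$$

For $y\in\mathbb R^{d'}$, write $y_j=\sqrt D\langle b_j,\rho(y)\rangle$.

**The objective.** For an internal node, put $t_w=\tau_w$. For a leaf $w$ below epoch $e$, put

$$t_w=\chi_e\cdot\Big(\tau_w+\frac1{8D}\sum_j\Gamma(8y_j-1)\operatorname{clip}\langle a_{w,j},v_w\rangle\Big),\qquad\chi_e=\Gamma\Big(\frac4D\sum_j\psi(y_j)-2\Big),\tag{2}$$

where both sums run over the symbols of $e$. The term added to $\tau_w$ is at most $1/2$ in absolute value.

Let $c_w=\Gamma(t_w-3)$ and $M_h=(\sup\Lambda+\sup\Pi)(h+1)2^h$. For $w$ at height $h$, define recursively

$$V_w=2^h\Lambda(t_w)+c_wM_h+(1-c_w)U_w,$$

$$U_w=\begin{cases}\Pi(t_w),&h=0,\\ V_{w0}+c_{w0}V_{w1}+2^hc_{w0}c_{w1}\Pi(t_w),&h>0.\end{cases}$$

By induction, $0\le U_w\le M_h$. Informally, $c_w=1$ means that $w$ is solved. Solving both children reveals $p_w$, and solving $w$ frees the blocks below it. Summing over the blocks, set

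$$H(x,y)=-V_{\rm root}+\frac1{20}\sum_{\text{blocks}}2^h\varrho(2^{-h}x_{[w]}).$$

Note that $H$ does not depend on the entries of the code.

**The users.** Let $\omega_w$ be the coefficient of $U_w$ in $V_{\rm root}$, that is,

$$\omega_{\rm root}=1-c_{\rm root},\qquad\omega_{w0}=\omega_w(1-c_{w0}),\qquad\omega_{w1}=\omega_wc_{w0}(1-c_{w1}).$$

At each height these weights are nonnegative and sum to at most $1$. The weights of the epochs depend only on $x$. User $i$ is represented by the map

$$Y_i(x)=\sum_{\text{epochs }e}\ \frac{\omega_e(x)}{\sqrt D}\sum_{j\text{ of }e\text{ held by }i}b_j .$$

### 6.2 Properties of the instance

Let $\mathcal E$ be the event that all of the following hold:

- $\|p_w\|^2\in[0.9,1.1]$ for every node $w$;
- each matrix $(a_{w,j})_j$ has norm at most $4\beta\sqrt D$;
- in each epoch, the matrix $(b_j)_j$ has norm at most $2$;
- in each epoch, $\langle b_j,\sum_{j'\text{ held by }i}b_{j'}\rangle\ge0.9$ whenever user $i$ holds $j$.

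Standard Gaussian bounds and (1) give $\Pr[\mathcal E]\ge0.99$.

**Lemma 6.1.** On $\mathcal E$:

1. $H(0,y)\le0$ and $H\ge-CL2^L$.
2. $H$ is $CL^4$-Lipschitz and $CL^4$-smooth, and $\|\nabla_xV_{\rm root}\|\le r/20-1$.
3. $\|Y_i\|\le2$, and $\|\nabla^qY_i\|\le(CL/K)^q$ for $q=1,2,3$.

*Proof.* Part 1 follows from $0\le V_{\rm root}\le CL2^L$.

For part 2, first consider the term added to $\tau_w$ in (2), as a function of $v=v_w$ and $\rho(y)$. Each of its second derivatives is a bounded diagonal matrix placed between two of the matrices $(a_{w,j})_j$ and $\sqrt D(b_j)_j$, divided by $D$. Both matrices have norm $O(\sqrt D)$, so the Hessian is $O(1)$. Similarly, the gradient is $O(1)$, and the gradient in $v$ is $O(\beta)$. The same computation bounds the first two derivatives of $\chi_e$.

Since $|\tau_w|\le3r$, a leaf therefore has $\|\nabla_xt_w\|\le C$, and all its first and second derivatives are at most $Cr$. An internal node has $\|\nabla^qt_w\|\le C2^{-qh}$ for $q=1,2,3$. Now write

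$$U_w=(1-c_{w0})U_{w0}+c_{w0}(1-c_{w1})U_{w1}+E_w,$$

where $E_w$ is a function of $(t_w,t_{w0},t_{w1})$ whose first two derivatives are at most $CM_h$. The two coefficients are nonnegative and sum to at most $1$.

Thus the maximal $x$-gradient of $U_w$ grows by at most $CM_h2^{-h}\le CL$ per level. This gives $\|\nabla_xV_{\rm root}\|\le CL^2$ with $C$ independent of $r$, which is at most $r/20-1$ for large $C_1$. The full gradients are at most $CL^2$ in the same way. The Hessians are at most $Cr^2$ at heights $0$ and $1$, and then grow by at most $C2^{-h}L^2$ per level. The second term of $H$ has Hessian $O(1)$ and gradient $O(r\sqrt L)$.

For part 3, let $N_q(h)$ be the sum of $\|\nabla^q\omega_w\|$ over the nodes at height $h$. Then $N_0\le1$, and for $h>k$ the product rule gives

$$N_q(h-1)\le N_q(h)+C\sum_{q'<q}N_{q'}(h)K^{q'-q}.$$

Hence $N_q(k)\le(CL/K)^q$. In $Y_i$, each $\omega_e$ multiplies a fixed vector of norm at most $2$. ∎

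The next lemma shows that there are no nearly stationary points until the root is solved.

**Lemma 6.2.** On $\mathcal E$, suppose that $\tau_{\rm root}\le4$ at $x$. Then there is a unit vector $u$ such that $\langle u,\nabla_xH(x,y)\rangle\ge1/25$ for all $y\in\operatorname{conv}\{Y_1(x),\dots,Y_m(x)\}$.

*Proof.* Suppose there is no such $u$. If some block has $\|2^{-h}x_{[w]}\|>r$, then the radial derivative of $H$ in that block is at least $1$ by Lemma 6.1(2). So $v_w=2^{-h}x_{[w]}$ for every $w$.

Call a node *exposed* if one of the following holds:

- it is the root;
- it is a left child whose parent has weight $1$;
- it is a right child whose parent has weight $1$ and whose sibling has $c=1$ for all $y$ in the hull.

We show by induction on the height that every exposed node has $\tau_w>4.5$. At the root, this is a contradiction.

If $w$ is an exposed leaf, then its epoch $e$ has weight $1$. By $\mathcal E$, the zero symbols of the at least $0.99D$ padding columns have $y_j\ge0.9$, so $\chi_e=1$. Hence every exposed node satisfies $|t_w-\tau_w|\le1/2$.

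Move the block of an exposed node $w$ in the direction $p_w$. Then $t_w$ increases at rate at least $2^{-h}(\|p_w\|^2-C\beta)\ge2^{-h}/2$. The other nodes sharing this block have parents of weight $0$, so they do not contribute to the derivative. Every term obtained by differentiating $c_w$ is nonnegative in $V_{\rm root}$, because $U_w\le M_h$ and $V,\Pi\ge0$. The derivative of $H$ along $p_w$ is therefore at most

$$\frac{\tau_w}{20}-\frac12\Big[\Lambda'(t_w)+(1-c_w)c_{w0}c_{w1}\Pi'(t_w)\Big],\tag{3}$$

where $c_{w0}c_{w1}$ is read as $1$ for a leaf. We claim that (3) is at most $-1/20$ whenever $\tau_w\le4.5$.

- If $\tau_w\le-1$, the first term suffices.
- If $2.5\le\tau_w\le4.5$, then $\Lambda'(t_w)\ge1$.
- If $-1<\tau_w<2.5$, then $c_w=0$ and $\Pi'(t_w)\ge1$. If $w$ is internal, it has weight $1$, so $w0$ is exposed and $c_{w0}=1$ by induction. Then $w1$ is exposed, so $c_{w1}=1$ as well.

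In each case $u=-p_w/\|p_w\|$ has the required property, contrary to our assumption. ∎

In the next two lemmas, a *procedure* makes at most $2Q+1$ adaptive queries $(x,y)$. Each query returns the values and all derivatives of $H,Y_1,\dots,Y_m$ at that point.

**Lemma 6.3.** With probability at least $0.99$, the following holds. If some query has $\tau_{\rm root}\ge1$, then for every leaf $w$ some query has $\tau_w\ge2$.

*Proof.* Fix an internal node $w$, and run the procedure on the modified instance with $t_w\equiv0$. This run is independent of $p_w$. Since $\|v_w\|\le2r$ and $d\ge P$, all its queries satisfy $|\tau_w|<1$ with high probability. We take a union bound over $w$.

Near any point with $|\tau_w|<1$ and $\min\{t_{w0},t_{w1}\}<3$, both instances have $\Lambda(t_w)=c_w=c_{w0}c_{w1}=0$, so they coincide there. Suppose the true run never queries a point with $\min\{t_{w0},t_{w1}\}\ge3$. Then it equals the modified run, and so it never reaches $\tau_w\ge1$.

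Applying this from the root downward, every leaf has a query with $t_w\ge3$. By (2), that query has $\tau_w\ge2$. ∎

We now define a *decoder*, which uses the queried $x$'s but not the entries of the code. For each leaf $w$, draw $\hat p_w=p_w+\mathcal N(0,I/d)$. Let $v_w^*$ be the value of $v_w$ at the first query that maximizes $\langle\hat p_w,v_w\rangle$. Give each symbol $j$ of an epoch $e$ the score

$$Z_j=\sum_{\text{leaves }w\text{ below }e}\langle a_{w,j},v_w^*\rangle.$$

In each column, the decoder outputs the bit with the larger score.

**Lemma 6.4.** With probability at least $0.99$, the following holds. If every leaf has a query with $\tau_w\ge2$, then in every column on which all $m$ users agree, the decoder outputs their bit.

*Proof.* Fix the code. Call a symbol *common* if all users hold it, *absent* if none does, and *mixed* otherwise. An epoch has $N\in[0.99D,D]$ common symbols and at most $0.02D$ mixed ones. Define

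$$\bar b_e=\frac1N\sum_{j\text{ common}}b_j,\qquad\lambda_e=\sqrt D\langle\bar b_e,\rho(y)\rangle,\qquad q_w=p_w+\frac1{8D}\sum_{j\text{ common}}a_{w,j}.$$

*Step 1: conditioning.* Let $\mathcal K$ consist of the procedure's coins, the $p_w$ of internal nodes, the $b_j$ and $a_{w,j}$ of mixed symbols, and all $\bar b_e$, $q_w$ and $\hat p_w$. The maps $Y_i$ are determined by $\mathcal K$.

Given $\mathcal K$, the remaining vectors are Gaussian, with covariances no larger than before conditioning, and vectors attached to different leaves are independent. Vectors of absent symbols keep mean zero. For a common symbol,

$$\mathbb E[b_j\mid\mathcal K]=\bar b_e,\qquad\mathbb E[a_{w,j}\mid\mathcal K]=\theta\,(q_w-\hat p_w/2),$$

where

$$\theta=\frac{\beta^2/(8D)}{1/(2d)+N\beta^2/(64D^2)}\in\Big[\frac{\beta^2d}{8D},\ \frac{\beta^2d}{4D}\Big].$$

The formula for $a_{w,j}$ is linear regression, using that $p_w-\hat p_w/2\sim\mathcal N(0,I/(2d))$ is independent of $\hat p_w$.

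*Step 2: an idealized objective.* Define $\tilde H$ by modifying (2) in two ways:

- In $\chi_e$, replace $y_j$ by $\lambda_e$ for common symbols and by $0$ for absent ones.
- Replace the factor multiplying $\chi_e$ by $\langle q_w,v_w\rangle$ plus the original terms of the mixed symbols.

Then $\tilde H$ is determined by $\mathcal K$. Call $(x,y)$ *generic* if, for all epochs and leaves,

$$|y_j-\lambda_e|<0.01\ \text{ and }\ |\langle a_{w,j},v_w\rangle|<1\quad(j\text{ common}),\qquad|y_j|<0.01\quad(j\text{ absent}).$$

We claim that $H=\tilde H$ on the open set of generic points. Absent symbols contribute nothing there. The two versions of $\chi_e$ agree, in each of three cases:

- If $\lambda_e\le0.3$, both versions of $\frac1D\sum_j\psi(y_j)$ are at most $0.31+0.04<1/2$, so both cutoffs are $0$.
- If $\lambda_e\ge0.9$, both are at least $0.99\cdot0.89>3/4$, so both cutoffs are $1$.
- Otherwise, $\psi$ is the identity at $\lambda_e$ and at every common $y_j$, and these $y_j$ average exactly to $\lambda_e$.

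Moreover, if $\lambda_e>0.3$, then $\Gamma(8y_j-1)=1$ and the clipping is inactive for every common symbol. So the factors multiplying $\chi_e$ agree too, which proves the claim.

*Step 3: all queries are generic.* Run the procedure on $\tilde H$. Its queries are determined by $\mathcal K$. Given $\mathcal K$, the quantities $y_j-\lambda_e$ for common $j$ and $y_j$ for absent $j$ are centered Gaussians with standard deviation at most $2r\sqrt{D/d'}\le2r/\sqrt P$.

For common $j$, the variable $\langle a_{w,j},v_w\rangle$ has standard deviation at most $2r\beta=2c_1/\sqrt\iota$. On the high-probability event $\|q_w-\hat p_w/2\|\le2$, its mean is at most $4r\theta\le1/2$ in absolute value. Thus with high probability all queries are generic, and then the true run coincides with this one.

*Step 4: the scores.* Define $v_w^*$ using the run on $\tilde H$, so that it is determined by $\mathcal K$. With high probability, each score of a common or absent symbol is within $Cr\beta\sqrt{K\iota}$ of its conditional mean. For absent symbols this mean is zero.

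The vector $\hat p_w-p_w$ is independent of the run, so with high probability $|\langle\hat p_w-p_w,v_w\rangle|\le1/8$ at all queries. Genericity gives $|\langle q_w-p_w,v_w\rangle|\le1/8$. If some query has $\tau_w\ge2$, it follows that

$$\langle q_w-\hat p_w/2,\ v_w^*\rangle\ \ge\ \tfrac12\langle\hat p_w,v_w^*\rangle-\tfrac14\ \ge\ \tfrac{15}{16}-\tfrac14\ >\ \tfrac12.$$

A common symbol therefore has mean score at least $K\beta^2d/(16D)\ge P\beta^2\sqrt K/16$. By the choice of $P$, this exceeds twice the fluctuation. In a unanimous column, the common symbol thus outscores the absent one. ∎

### 6.3 Proof of Theorems 4.1 and 4.2

We treat three cases together:

- **A** (Theorem 4.1, $d_y\ge d_x$): let $\alpha_0=\min\{1,(\sqrt{d_y}/\epsilon n)^{2/3},(\sqrt{d_x}/\epsilon n)^{4/7}\}$.
- **B** (Theorem 4.1, $d_y<d_x$): let $\alpha_0=\min\{1,(\sqrt{d_x}/\epsilon n)^{2/3}\}$.
- **C** (Theorem 4.2): let $\alpha_0=\min\{1,(\sqrt{d_x}/\epsilon n)^{1/2}\}$.

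In cases A and B, $\alpha_0\ge\frac12\min\{1,\alpha^\star\}$.

Let $m$ be the largest integer for which $s:=m\lceil1/\epsilon\rceil/n\le\alpha_0/P^3$. Since $\alpha_0\ge(\epsilon n)^{-2/3}$ and $\epsilon n$ is large, we have $m\ge2$ and $s\ge\alpha_0/(2P^3)$. Also $m\le s\epsilon n$.

The dataset $S$ contains $\lceil1/\epsilon\rceil$ copies of each record $i\in[m]$, and all its other records equal $0$. Let $d$ be the largest multiple of $100$ that is at most $d_x/P^2$. The blocks then fit in $\mathbb R^{d_x}$, and the losses ignore the remaining coordinates.

**Case A.** Take $d'=d_y$, $2^L\in(s^{-2}/2,s^{-2}]$ and $K\in[P/s,2P/s)$. Let $D$ be the largest multiple of $100$ that is at most $\min\{d\sqrt K,d_y\}/P$. Then $D\ge d$, and

$$2^{L-k}D\ \ge\ \frac{\min\{d_xs^{-3/2},\ d_ys^{-1}\}}{16P^4}\ \ge\ P(s\epsilon n)^2,$$

so (1) holds. With $R=s$, $Y_0\equiv0$ and a small constant $c_2$, define

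$$f(x,y;i)=\frac{s^2}PH\Big(\frac xs,\frac y{c_2s}\Big),\qquad g(x,y;i)=\frac12\|y\|^2-c_2\Big\langle\rho_1(y),\,Y_i\Big(\frac xs\Big)\Big\rangle.$$

Since $Ks\ge P$, Lemma 6.1 bounds the first three derivatives of $Y_i(x/s)$ by $1$. Together with the bounds on $H$, this gives Assumption 2.1 on $\mathcal E$, with $\ell=2$ and $\mu=1/2$.

Let $\bar Y=\frac1m\sum_iY_i$. The point $c_2s\bar Y(x/s)$ lies inside the unit ball and is stationary for $g_S(x,\cdot)$, so it equals $y_S^*(x)$. Therefore

$$F_S(x)=\frac{s^2}PH\big(x/s,\ \bar Y(x/s)\big).$$

**Cases B and C.** Let $R=1$ in case B and $R=s$ in case C. Take $D=d$, $d'=Pd$, $K\in[P^2,2P^2)$ and $2^L\in(\frac1{2Rs},\frac1{Rs}]$. Then $2^{L-k}D\ge d_x/(8P^4Rs)\ge P(s\epsilon n)^2$, so (1) holds. Define

$$f(x,y;i)=\frac RPH\big(x/R,\ Y_i(x/R)\big),\qquad f(x,y;0)=0,\qquad g=\tfrac12\|y\|^2.$$

On $\mathcal E$, each upper-level loss is $1$-Lipschitz and $(1/R)$-smooth. Case B therefore satisfies Assumption 2.1. In case C, the average is $1$-smooth on every dataset with at most $sn$ nonzero records, which includes all datasets used below.

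**Conclusion.** In all cases, Lemma 6.1(1) gives $F_S(0)-\inf F_S\le CRsL2^L/P\le1$ on $\mathcal E$.

Suppose that $\tau_{\rm root}\le4$ at $x/R$. Lemma 6.2 bounds the contribution of $\nabla_xH$ from below, and Lemma 6.1 bounds the contribution through $\nabla Y_i$ from above. Together they give

$$\|\nabla F_S(x)\|\ \ge\ \frac sP\Big(\frac1{25}-\frac{CL^5}K\Big)\ \ge\ \frac s{50P}.$$

Assume for contradiction that, on every instance in $\mathcal E$, the algorithm returns a smaller hypergradient with probability above $2/3$. Each of its queries can be answered by two queries of a procedure at the upper-level point $x/R$. We count its output as one more query.

By Lemmas 6.3 and 6.4, with probability at least $0.6$, the event $\mathcal E$ holds and the decoded word agrees with all unanimous columns. By Lemma A.1, some fixed user $i$ then satisfies

$$\Pr[\mathcal E\text{ and }i\text{ is accused}]\ge1/(2m).$$

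Now replace the copies of $i$ by the record $0$. The decoded word is then computed without row $i$ of the code, so $i$ is accused with probability at most $1/(100m)$. Once the instance and the decoder's and tracer's randomness are fixed, the accusation is a function of the queried $x$'s and the output. Group privacy gives

$$\frac1{2m}\ \le\ e^2\Big(\frac1{100m}+\lceil1/\epsilon\rceil\delta\Big)\ \le\ \frac{2e^2}{100m},$$

which is false. Since $s/(50P)\ge\alpha_0/(100P^4)$, both theorems follow. ∎

### 6.4 Proof of Theorem 5.1

In this subsection, let $\iota=C\log(n/\delta)$ and

$$\alpha=C\min\Big\{\Big(\frac{\iota\sqrt{d_x+d_y}}{\epsilon n}\Big)^{2/3},\Big(\frac{\iota\sqrt{d_x}}{\epsilon n}\Big)^{4/7}\Big\},\qquad T=\lceil\alpha^{-2}\rceil,\qquad\gamma=c\sqrt{\alpha/\iota}.$$

Use the isotropic rule if the first term is smaller, and feedback otherwise. Note that $\alpha\ge1/n$.

By the implicit function theorem, $y_S(x,z)$ is $C$-Lipschitz with a $C$-Lipschitz Jacobian (cf. Ghadimi and Wang, 2018). Hence $\Phi_S$ is $C$-smooth, $\|J_S\|\le C$ and $\|\nabla F_S\|\le C$. We may therefore assume that $\alpha$ is below a small constant, since otherwise returning $0$ suffices.

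**Computing the estimates.** We use the penalty formula of Kwon et al. (2023). If $\lambda\ge2\ell/\mu$ and $y^\lambda$ minimizes $f+\lambda g$ in $y$, then

$$\nabla_xf(x,y^\lambda)+\lambda\big(\nabla_xg(x,y^\lambda)-\nabla_xg(x,y^*)\big)$$

is within $C/\lambda$ of the hypergradient. Apply this with upper-level variable $(x,z)$, and solve both inner problems by a fixed logarithmic number of gradient steps. For $\|u\|\le1$, this gives $\nabla\Phi_S(x,u)$ to any inverse-polynomial accuracy, using only gradient queries at the given $x$.

In each iteration, draw fresh samples $v\sim\mathcal N(0,\sigma^2I)$ and average

$$\nabla_x\Phi_S(x+v,u)\qquad\text{and}\qquad\sigma^{-2}v\big(\nabla_u\Phi_S(x+v,u)-\nabla_u\Phi_S(x,u)\big)^\top.$$

The first is bounded, and the second has Frobenius norm at most $C\|v\|^2/\sigma^2$. By Bernstein's inequality in Hilbert space, $\mathrm{poly}(n,d_x,\iota)$ samples ensure that

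$$\|\hat\Psi-\Psi_S\|\le\alpha/n,\qquad\|\hat J-J_S\|_F\le\alpha/n\tag{4}$$

except with probability $e^{-\iota}$, for any fixed $S$, $x$ and $\|u\|\le1$.

We include the samples in the transcript. All queried $x$'s are then functions of the samples and the $\tilde g_t$, so it suffices to show that this transcript is DP.

**Lemma 6.5.** For neighboring $S,S'$, there is a map $\Theta(x)$ whose norm and Lipschitz constant are at most $C_2/n$, such that for $\|u\|\le1$,

$$\|\nabla_x\Phi_{S'}(x,u)-(\nabla_x\Phi_S)(x,u+\Theta(x))\|\le\frac{C\|u\|}n,\qquad\|\nabla_u\Phi_{S'}(x,u)-\nabla_u\Phi_S(x,u)\|\le\frac Cn.$$

*Proof.* Write $\phi_S(x,z)=f_S(x,y_S(x,z))$. Evaluating at $(x,y_{S'}(x,z))$, define

$$a(x,z)=\nabla_y(g_S-g_{S'}),\qquad e(x,z)=f_{S'}-f_S.$$

Both maps have first derivatives that are bounded by $C/n$ and are $(C/n)$-Lipschitz. For $\|z\|\le1$, Assumption 2.1(3) gives $\|y_{S'}\|\le(\ell+1)/\mu$, so $\|a\|\le C/n$.

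Lower-level optimality gives $y_{S'}(x,z)=y_S(x,z+a)$, and hence $\phi_{S'}(x,z)=\phi_S(x,z+a)+e$. Differentiating in $z$ proves the second bound. Differentiating in $x$ gives

$$\nabla_x\phi_{S'}(x,z)=(\nabla_x\phi_S)(x,z+a)+a'(x,z),\qquad a'=(\partial_xa)^\top(\nabla_z\phi_S)(x,z+a)+\nabla_xe.$$

The map $a'$ is bounded by $C/n$ and is $(C/n)$-Lipschitz. Take $\Theta(x)=(a(x,0),a'(x,0))$. ∎

Averaging the first bound over $v$ gives, for $\|u'\|\le1$,

$$\|\Psi_{S'}(x,u')-\Psi_S(x,u'+\Theta(x))\|\le C(\|u'\|+\alpha)/n.\tag{5}$$

Bessel's inequality gives $\|\mathbb E[v\,\varphi(v)^\top]\|_F^2\le\sigma^2\,\mathbb E\|\varphi(v)\|^2$ for any vector-valued $\varphi$. Hence $J_S$ is $(C/\sigma)$-Lipschitz in $u$ in Frobenius norm, and

$$\|J_{S'}(x,u')-J_S(x,u)\|_F\le C(\|u'-u\|+1/n)/\sigma.\tag{6}$$

Finally, $q_t:=\Theta(x_{t+1})-(1-\alpha)\Theta(x_t)$ satisfies $\|q_t\|\le2C_2\alpha/n$.

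**Utility.** Under either rule, while (4) holds, $\gamma\zeta_t$ is a conditionally centered Gaussian with second moment at most $C\gamma^2\alpha^2$. Lemma A.3 with $B=\alpha$ shows that $\|u_t\|\le2\alpha$ for all $t$, except with probability $O(Te^{-\iota})$. With a similar exception, $\|\tilde g_t-\nabla F_S(x_t)\|\le C\alpha\sqrt\iota$ for all $t$. Smoothness then gives

$$F_S(x_{t+1})\le F_S(x_t)-\alpha\|\tilde g_t\|+C\alpha^2\sqrt\iota.$$

Summing over $t$ yields $\min_t\|\tilde g_t\|\le C\alpha\sqrt\iota$, and so $\|\nabla F_S(x_{\rm out})\|\le C\alpha\sqrt\iota$.

**Privacy of the isotropic rule.** For $t\ge1$, add to the transcript the vector $u_t$ when running on $S$, and the vector $u_t+\Theta(x_t)$ when running on $S'$. Deleting these vectors recovers the original transcript in both cases.

Given a common history, the conditional means of the added vectors differ by at most $C/n$ at the first step, and by $\|q_t\|$ afterwards. By (4) and (5), while $\|u_t\|\le2\alpha$, the conditional means of $\tilde g_t$ differ by at most $C/n$ for $t=0$ and by at most $C\alpha/n$ afterwards. Except with probability $\delta/2$, the sum in Lemma A.2 is thus at most

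$$C\,\frac{1+T\alpha^2}{n^2}\cdot\frac{d_x+d_y}{\gamma^2\alpha^2}\ \le\ \frac{C\iota(d_x+d_y)}{\alpha^3n^2}\ \le\ \frac{\epsilon^2}{16\iota}.$$

**Privacy of the feedback rule.** Run the algorithm on $S$. Let primes denote the quantities that a run on $S'$ would compute from the same transcript. Put

$$b_t=\hat\Psi_t'-\hat\Psi_t,\qquad\eta_t=u_t'+\Theta(x_t)-u_t,\qquad\eta_t^\circ=(1-\alpha)\eta_t+q_t.$$

The run on $S'$ attributes the noise $\nu_t-b_t$ to step $t$. Therefore

$$\eta_{t+1}=\underbrace{\eta_t^\circ-\gamma\hat J_t'^{\top}b_t}_{m_t}+\underbrace{\gamma(\hat J_t'-\hat J_t)^\top\nu_t}_{N_t}.$$

Let $B=(2C_2+1)/n$, so that $\|\eta_0\|\le B$. Suppose that $\|u_t\|\le2\alpha$, that $\|\eta_t\|\le2B$, and that (4) holds in both runs. Then $\|u_t'\|\le C\alpha\le1$, and (4)–(6) give

$$\mathbb E\|N_t\|^2\le\frac{C\gamma^2}{n^2},\qquad\|b_t-\hat J_t'\eta_t^\circ\|\le C\Big(\frac\alpha n+\frac1{\sigma n^2}\Big)\le\frac{C\alpha^{3/4}}n,$$

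where the last step uses $\alpha^{7/4}\ge\sqrt{d_x}/n$. Since $\gamma\|\hat J_t'\|^2\le1/2$, expanding the square gives

$$\|m_t\|^2\le\|\eta_t^\circ\|^2-\frac\gamma2\|b_t\|^2+\gamma\|b_t-\hat J_t'\eta_t^\circ\|^2.$$

The last term is at most $\alpha/n^2$, and by convexity $\|\eta_t^\circ\|^2\le(1-\alpha)\|\eta_t\|^2+\|q_t\|^2/\alpha$. Hence

$$\|m_t\|^2\le(1-\alpha)\|\eta_t\|^2+\alpha B^2-\frac\gamma2\|b_t\|^2.$$

Apply Lemma A.3, stopping if $\|u_t\|>2\alpha$ or if (4) fails at a hidden state of norm at most $1$. Except with probability $\delta/2$, the process is never stopped, and

$$\sum_t\frac{\|b_t\|^2}{\sigma^2}\ \le\ \frac{C\alpha T}{\gamma\sigma^2n^2}\ \le\ \frac{C\sqrt\iota\,d_x}{\alpha^{7/2}n^2}\ \le\ \frac{\epsilon^2}{16\iota}.$$

For both rules, Lemma A.2 now gives $(\epsilon,\delta)$-DP. ∎

## 7 Discussion

We determined the optimal rate of DP bilevel ERM for polynomial-query algorithms with private iterates. When the lower level is large, the exponent is $4/7$, compared with $2/3$ for single-level problems.

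Some bound on the number of queries is necessary. The exponential mechanism over a fixed net queries data-independent points $x$ and achieves $\widetilde O(d_x/\epsilon n)$, at a cost exponential in $d_x$.

We do not know whether the requirement of private iterates can be removed. Our proof needs it, because the root vector of the hard instance is independent of the data and could be released safely after a non-private search. Theorem 4.1 does show that any efficient algorithm with a better rate must keep its trajectory hidden.

We have not optimized the number of queries or the dependence on the condition number $\ell/\mu$. The optimal rate for population losses also remains to be determined.

## Appendix A: Privacy preliminaries and an auxiliary lemma

We use group privacy in the following form. If $S$ and $S'$ differ in $b$ records, then $\Pr[\mathcal A(S)\in E]\le e^{b\epsilon}(\Pr[\mathcal A(S')\in E]+b\delta)$.

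**Lemma A.1** (Tardos, 2008). For $m\ge2$, there is a jointly distributed pair consisting of a binary matrix, with $m$ rows and $O(m^2\log m)$ columns, and a tracer, which maps each word to an accused user or to nobody. For any randomized procedure that computes a word from a fixed subset of the rows, each of the following has probability at most $1/(100m)$:

1. The word agrees with those rows in every column on which they all agree, but nobody is accused.
2. A user outside the subset is accused.

**Lemma A.2.** Consider two laws on a sequence. Given the past, each entry either has the same distribution under both, or is Gaussian with a common covariance $\sigma_t^2I$ and means that differ by $b_t$. Suppose that, under the first law, $\sum_t\|b_t\|^2/\sigma_t^2\le W$ with probability at least $1-\delta/2$. Then for every event $E$,

$$\Pr\nolimits_1[E]\le e^{W/2+\sqrt{2W\log(2/\delta)}}\Pr\nolimits_2[E]+\delta.$$

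*Proof.* Under the first law, the log-likelihood ratio is $\frac12\sum_t\|b_t\|^2/\sigma_t^2$ plus a martingale with Gaussian increments of variances $\|b_t\|^2/\sigma_t^2$. By the exponential supermartingale bound, the probability that this martingale exceeds $\sqrt{2W\log(2/\delta)}$ while its total variance is at most $W$ is at most $\delta/2$. ∎

**Lemma A.3.** Let $\alpha\in(0,1)$ and $\iota\ge1$. Let $w_{t+1}=m_t+N_t$, where $m_t$ is determined by the past, $N_t$ is a conditionally centered Gaussian vector, and $\|w_0\|\le B$. Let $T'\le T$ be a stopping time. Suppose that whenever $t<T'$ and $\|w_t\|\le2B$,

$$\|m_t\|^2\le(1-\alpha)\|w_t\|^2+\alpha B^2-e_t,\qquad\mathbb E[\|N_t\|^2\mid\text{past}]\le c\alpha B^2/\iota,$$

where $e_t\ge0$ and $c$ is a small absolute constant. Then with probability at least $1-3Te^{-\iota}$, we have $\|w_t\|\le2B$ for all $t\le T'$, and $\sum_{t<T'}e_t\le3(1+\alpha T)B^2$.

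*Proof.* Stop the process also at its first exit from the ball of radius $2B$. Before stopping, $\|m_t\|\le2B$, so $X_t=2\langle m_t,N_t\rangle$ is a conditionally centered Gaussian with variance at most $16c\alpha B^4/\iota$. Gaussian tail bounds give, with the stated probability and for all $t$ before stopping,

$$\|N_t\|^2\le\alpha B^2,\qquad\sum_{j\le t}(1-\alpha)^{t-j}X_j\le B^2,\qquad\sum_jX_j\le\sqrt{\alpha T}\,B^2.$$

On this event,

$$\|w_{t+1}\|^2\le(1-\alpha)\|w_t\|^2+2\alpha B^2-e_t+X_t.$$

Unrolling the recursion gives $\|w_{t+1}\|^2\le B^2+2B^2+B^2$, so the process does not exit the ball. Summing it instead gives $\sum_te_t\le(1+2\alpha T+\sqrt{\alpha T})B^2$. ∎
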